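\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\pri}{\textsc{pri}}
\newcommand{\ws}{\textsc{ws}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sketch-Based Confidence Bounds of Optimal Width\\ for Subpopulation Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A priority sketch of a weighted set gives an unbiased estimate $a$ of the weight of any subpopulation, with a nearly optimal sum of per-item variances. It also gives an unbiased variance estimate $v$. The confidence intervals known to be valid for it, however, are much wider than the normal interval $a\pm z\sqrt v$, which carries no guarantee.

We prove that the normal interval is valid once it is widened by $O(1+z^2)$ times the adjusted weight of one light item. This holds at every one-sided error level up to $e^{-2}$, for all weights, all subpopulations and all sketch sizes, with $z$ the exact normal quantile. For the lower bound the correction is exactly one item. The leading term is optimal: on large instances satisfying a mild regularity condition, no valid rule has a better lower bound, and none has an upper bound that is better on all nearby instances.

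The results follow from sharper bounds, defined by a one-dimensional integral, that extend the subset conditioning bounds of Cohen and Kaplan beyond exponential ranks. They also cover weighted sampling without replacement, and the Horvitz--Thompson estimator of any nonnegative attribute under Poisson sampling with arbitrary probabilities.
\end{abstract}

\section{Introduction}

When a data set is too large to keep, queries are answered from a sketch. Consider items $I$ with weights $w_i>0$, such as network flows and their byte counts. A query selects a subpopulation $J\subset I$ and asks for its weight $w(J)$. A provider that bills a customer from sampled flows needs a number that, with a prescribed probability, does not exceed the true usage. The guarantee has to hold whatever the weights of the discarded items were.

A \emph{bottom-$k$ sketch} gives the items independent random ranks, and keeps the set $S$ of the $k$ items of smallest rank together with the next rank $\tau$. Exponential ranks give weighted sampling without replacement (\ws). Ranks uniform on $[0,1/w_i]$ give priority sampling (\pri)~\cite{DLT,Ohlsson}. For a \pri\ sketch, the estimates of $w(J)$ and of the variance are
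\[
a=\sum_{i\in S\cap J}\max\{w_i,1/\tau\},\qquad
v=\tau^{-2}\sum_{i\in S\cap J}(1-w_i\tau)^+ .
\]
Szegedy~\cite{Szegedy} proved that the sum of the per-item variances is at most that of any unbiased adjusted-weight summary with $k-1$ items on average.

Confidence bounds have lagged behind. Thorup~\cite{T06} obtained them by applying Chernoff's inequality to the number $n$ of sampled items of $J$ with $w_i\tau<1$, and later treated ranks with limited independence~\cite{T13}. For large $n$ the Chernoff half-width is about $\sqrt{2n\ln(1/\delta)}/\tau$. At $\delta=0.05$ this is at least $1.48$ times the normal half-width, and the ratio is unbounded when inclusion probabilities are close to one.

Cohen and Kaplan~\cite{CK} derived tight bounds for \ws\ sketches. They found these to be markedly narrower than the \pri\ bounds, although \pri\ has the better variance. They attributed the gap to three causes: Chernoff's inequality, worst-case assumptions on the unseen items, and disregard of the weights of the seen items. They proposed ways to address the first and third. Their \ws\ analysis avoids the second because, with exponential ranks, the unseen items matter only through their total weight. Priority ranks do not have this property.

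We show that the three causes together need cost only a bounded number of items. Throughout, $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1-\delta)$.

\begin{thm}\label{main}
Consider a \pri\ sketch of any size $1\le k<|I|$ and any $J\subset I$. Then
\begin{align*}
\Pr\Big\{w(J)<a-z\sqrt v-\frac1\tau\Big\}&\le\delta &&(0<\delta\le 1/2),\\
\Pr\Big\{w(J)>a+z\sqrt{v+\tau^{-2}}+\frac{1+z^2/2}{\tau}\Big\}&\le\delta &&(0<\delta\le e^{-2}).
\end{align*}
\end{thm}

Finite-sample intervals of asymptotically normal width are known in other settings. For the mean of i.i.d.\ bounded variables they include those of Austern and Mackey~\cite{AM}, and Gaffke's interval~\cite{Gaffke}, whose validity was proved by Vlassis and Thomas~\cite{VT} and whose efficiency was proved by Ming et al.~\cite{Ming}. Related intervals for simple random sampling appear in~\cite{MR,Spacings}. These results do not cover unequal inclusion probabilities, the factors $1-w_i\tau$ in the variance, or a threshold determined by the sample. For weighted sums of Poisson counts, the moment-matching gamma interval of Fay and Feuer~\cite{FF} can undercover~\cite{FFfail}.

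\paragraph*{Overview}
Section~\ref{prelim} fixes notation. Section~\ref{bounds} defines our bounds and proves them for Poisson samples. Their starting point is the density that Cohen and Kaplan obtain for the total weight by conditioning a \ws\ sketch on its unordered set of items. For other sketches our density is not a conditional law of anything observed. We use it instead to solve an equation of the Stein--Chen type~\cite{Chen}, in which the unseen items appear only through their total.

Section~\ref{bottomk} treats bottom-$k$ sketches. The fixed size introduces a term that accounts for one item displacing another, and the main work is to show that this term has a favorable sign. Section~\ref{closed} derives closed forms and proves Theorem~\ref{main}. Section~\ref{tight} shows that the bounds are tight and compares them with arbitrary valid rules. We work throughout in the setting where $w(I)$ is not provided with the sketch.

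\section{Preliminaries}\label{prelim}

Each item of the finite set $I$ has a value $y_i\ge0$, which is revealed if the item is sampled. We write $y(s)=\sum_{i\in s}y_i$, $Y=y(I)$ and $Y_s=Y-y(s)$, and we seek bounds on $Y$. A \emph{subpopulation query} has $y_i=w_i$ on $J$ and $y_i=0$ elsewhere. We write $s-j$ and $s+j$ for removing and adding an item, and $c^\pm=\max\{\pm c,0\}$.

\paragraph*{Poisson samples}
Item $i$ belongs to $S$ independently with probability $p_i\in(0,1]$. Let $q_i=1-p_i$.

\paragraph*{Bottom-$k$ sketches}
Let $1\le k<|I|$. The rank $r_i$ has distribution function $p_i(x)=1-e^{-w_ix}$ for \ws\ and $p_i(x)=\min\{1,w_ix\}$ for \pri. Let $q_i=1-p_i$, $p_s=\prod_{i\in s}p_i$ and $Q_s=\prod_{j\notin s}q_j$. The smallest rank $\rho_s$ outside $s$ has survival function $Q_s$. Hence, for $|s|=k$,
\begin{equation}\label{density}
\Pr\{S=s,\ \tau\in dx\}=-p_s(x)\,Q_s'(x)\,dx .
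\end{equation}
A set $u$ with $|u|\le k$ lies in $S$ exactly when all its ranks are below the $(k+1-|u|)$th smallest rank outside $u$, and that rank is then $\tau$. This gives the rank conditioning identity~\cite{CK,DLT}
\begin{equation}\label{rc}
\E\big[\one\{u\subset S\}/p_u(\tau)\big]=1\qquad(|u|\le k).
\end{equation}
For sketches, every quantity defined from the $p_i$ is a function of $x$. When it refers to the sample $S$, it is evaluated at $x=\tau$.

\paragraph*{Adjusted weights}
Let $a_i=y_i/p_i$ be the Horvitz--Thompson adjusted weight~\cite{HT}, and put
\[
c_i=q_ia_i=a_i-y_i,\qquad a(s)=\sum_{i\in s}a_i,\qquad v(s)=\sum_{i\in s}q_ia_i^2 .
\]
We abbreviate $a=a(S)$ and $v=v(S)$. Item $i$ is \emph{uncertain} if $c_i>0$, and $s^\circ$ is the set of uncertain items of $s$. Let $\gamma_i=-(\ln q_i)/y_i$ for uncertain items and $\gamma_i=\infty$ for the others. Uncertain items satisfy $\gamma_i\ge1/a_i$.

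No finite upper bound is possible if arbitrarily large values can have arbitrarily small probabilities. Upper bounds therefore use a known number $g\in(0,\infty)$ with
\[
g\le\gamma_i\quad\text{for all }i\in I .
\]
For a Poisson sample, the reciprocal of any bound on the adjusted weights of the uncertain items will do. For subpopulation queries on \ws\ and \pri\ sketches we have $q_i(x)\le e^{-y_ix}$, and we always take $g=x$. Lower bounds need no such information.

\section{The confidence bounds}\label{bounds}

\subsection{Definition}
For a set $s$ and a tentative total $X>y(s)$, define
\[
\varphi_i(t)=\frac{(e^{ty_i}-q_i)^+}{p_i},\qquad
K_s(t)=e^{-tX}\prod_{i\in s}\varphi_i(t).
\]
For a Poisson sample, independence gives
\begin{equation}\label{mean}
\E K_S(t)=e^{-t(X-Y)}\qquad\text{whenever } t\ge-\min_i\gamma_i .
\end{equation}
Products with mean one underlie confidence bounds based on betting~\cite{WR}, where they are combined with Markov's inequality. Here we compare the mass of $K_s$ on the two sides of zero. For $\alpha\in(0,1)$ and $\gamma\in(0,\infty]$ let
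\[
A(s)=\int_0^\infty K_s\,dt,\qquad B(s,\gamma)=\int_{-\gamma}^0K_s\,dt,\qquad
D_\alpha(s,\gamma)=\alpha A(s)-(1-\alpha)B(s,\gamma).
\]
Let $\gamma$ be finite. As $X$ increases from $y(s)$ to $\infty$, $A$ decreases from $\infty$ to $0$, and $B$ increases from a finite value to $\infty$. So $D_\alpha(s,\gamma)$ is continuous and strictly decreasing in $X$, and has a unique zero $\beta_\alpha(s,\gamma)>y(s)$.

\begin{definition}
The lower and upper bounds at error level $\delta$ are
\[
L_\delta=\max\Big\{y(S),\ \min_{j\in S^\circ}\beta_\delta(S-j,\gamma_j)\Big\},
\qquad U_\delta=\beta_{1-\delta}(S,g),
\]
with $L_\delta=y(S)$ when $S^\circ=\emptyset$.
\end{definition}

For a \ws\ sketch and $J=I$, $K_S(t)$ is proportional to $e^{-(X-w(S))(\tau+t)}\prod_{i\in S}(1-e^{-w_i(\tau+t)})$ on $t>-\tau$. In this case $U_\delta$ is the total weight bound of~\cite{CK} that does not condition on the order.

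\begin{thm}\label{valid}
\begin{enumerate}
\item[(a)] For Poisson samples with arbitrary values $y_i\ge0$, and for subpopulation queries on \ws\ and \pri\ sketches, $\Pr\{Y<L_\delta\}\le\delta$ for all $\delta\in(0,1)$.
\item[(b)] In the same settings $\Pr\{Y>U_\delta\}\le\delta$. This holds for all $\delta\in(0,1)$ for Poisson samples and \ws\ sketches, and for $\delta\le e^{-2}$ for \pri\ sketches.
\end{enumerate}
\end{thm}

The proof occupies the rest of this section and the next.

\subsection{A recurrence}

\begin{lemma}
Let $X>y(s)$. For $j\in s$ and $\gamma\in(0,\infty]$,
\begin{equation}\label{mono}
D_\alpha(s,\gamma)\le D_\alpha(s-j,\min\{\gamma,\gamma_j\}).
\end{equation}
If $\gamma$ is finite and $\gamma\le\gamma_i$ for all $i\in s$, then
\begin{equation}\label{rec}
(X-y(s))\,D_\alpha(s,\gamma)=1-(1-\alpha)K_s(-\gamma)+\sum_{j\in s}c_jD_\alpha(s-j,\gamma).
\end{equation}
\end{lemma}
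\begin{proof}
We have $\varphi_j(t)\ge1$ for $t>0$ and $\varphi_j(t)\le\one\{t>-\gamma_j\}$ for $t<0$. This gives \eqref{mono}. For $t>-\gamma_j$ we have $\varphi_j'=y_j\varphi_j+c_j$, so on $t>-\gamma$
\[
K_s'=-(X-y(s))K_s+\sum_{j\in s}c_jK_{s-j}.
\]
Integrate over $(0,\infty)$ and over $(-\gamma,0)$, using $K_s(0)=1$ and $K_s(\infty)=0$. Combining the two results with coefficients $\alpha$ and $-(1-\alpha)$ gives \eqref{rec}.
\end{proof}

\paragraph*{The recurrence for the lower bound}
Put $F(s)=D_\delta(s,\infty)$ and $F_j(u)=D_\delta(u,\gamma_j)$. These may equal $-\infty$, and $F_j(u)\ge F(u)$. Define
\[
f(s)=(X-y(s))\,F^+(s)-\sum_{j\in s}c_jF_j^+(s-j).
\]

\begin{lemma}\label{majorant}
If $X>y(S)$, then $f(S)\ge\one\{X<L_\delta\}$.
\end{lemma}
\begin{proof}
Write $s=S$. If $s^\circ=\emptyset$, then $F(s)=-\infty$ and both sides are zero. Otherwise apply \eqref{rec} with $\gamma=\min_{i\in s}\gamma_i$. Here $K_s(-\gamma)=0$, and every $K_u$ vanishes below $-\min_{i\in u}\gamma_i$. We obtain
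\begin{equation}\label{reclow}
(X-y(s))F(s)=1+\sum_{j\in s^\circ}c_jF_j(s-j).
\end{equation}
If $X<L_\delta$, then every $F_j(s-j)$ in this sum is positive, and so $f(s)=1$.

It remains to prove that $f(s)\ge0$ always. By \eqref{mono}, $F_j(s-j)\le F(s)$. So $f(s)=0$ if $F(s)\le0$. If $F(s)>0$, then \eqref{reclow} gives
\[
f(s)=1-\sum_{j\in s^\circ}c_jF_j^-(s-j).
\]
Increase $X$ until $F(s)=0$. This can only increase the last sum. At the new value all $F_j(s-j)$ are nonpositive, so by \eqref{reclow} the sum equals $1$.
\end{proof}

\paragraph*{The recurrence for the upper bound}
Take $X=Y$ and put
\[
H(s)=-D_{1-\delta}(s,g)=\delta B(s,g)-(1-\delta)A(s),
\]
with $H(s)=-\infty$ if $Y_s=0$. Then $Y>U_\delta$ exactly when $H(S)>0$. For $Y_s>0$, \eqref{mono} and \eqref{rec} become
\begin{equation}\label{recup}
H(s-j)\ge H(s),\qquad 1=\sum_{j\in s}c_jH(s-j)-Y_sH(s)+\delta K_s(-g).
\end{equation}

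\subsection{Poisson samples}

\begin{proof}[Proof of Theorem~\ref{valid} for Poisson samples]
Since $p_jc_j=q_jy_j$, conditioning on the items other than $j$ shows that any nonnegative functions $G_j$ satisfy
\begin{equation}\label{stein}
\E\sum_{j\in S}c_jG_j(S-j)=\E\sum_{j\notin S}y_jG_j(S).
\end{equation}
Fix $X>Y$. We apply Lemma~\ref{majorant}, then \eqref{stein} with $G_j=F_j^+\ge F^+$, and then \eqref{mean}:
\[
\Pr\{X<L_\delta\}\le\E f(S)\le(X-Y)\,\E F^+(S)\le\delta(X-Y)\,\E A(S)=\delta .
\]
Letting $X\downarrow Y$ proves (a). For (b), \eqref{recup} gives
\[
\one\{H(S)>0\}\le\sum_{j\in S}c_jH^+(S-j)-Y_SH^+(S)+\delta K_S(-g).
\]
By \eqref{stein} and \eqref{mean}, the right side has expectation $\delta$.
\end{proof}

\section{Confidence bounds for bottom-$k$ sketches}\label{bottomk}

In this section the query is a subpopulation query, and primes denote derivatives in $x$. Sums over $s$ range over sets of size $k$.

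\subsection{Exchanging two items}
We need a replacement for \eqref{stein}. When $q_i(x)>0$, let $h_i=p_i'/q_i$ be the hazard rate of $r_i$, and let $\nu_i=y_i/h_i$. Thus
\[
\nu_i=\one\{i\in J\}\ \text{ for \ws},\qquad \nu_i=q_i\,\one\{i\in J\}\ \text{ for \pri}.
\]
Given finite numbers $G_j(u)\ge0$, indexed by $|u|=k-1$ and $j\notin u$, define
\[
\Sigma_1=\sum_s(-Q_s')\,p_s\sum_{j\in s}c_jG_j(s-j),\qquad
\Sigma_2=\sum_sY_sQ_s\sum_{i\in s}p_i'\,p_{s-i}\,G_i(s-i).
\]

\begin{lemma}\label{exchange}
At every $x>0$ where all $p_i$ are differentiable,
\[
\Sigma_1-\Sigma_2=\sum_{\substack{|u|=k-1\\ Q_u>0}}p_uQ_u
\sum_{\{i,j\}\subset I\setminus u}h_ih_j\,(\nu_j-\nu_i)\,\big(G_j(u)-G_i(u)\big).
\]
\end{lemma}
\begin{proof}
Expand $-Q_s'=\sum_{i\notin s}p_i'Q_{s+i}$ and $Y_s=\sum_{j\notin s}y_j$, and use $p_jc_j=q_jy_j$. Both sums now range over $u$ and ordered pairs $i\ne j$ outside $u$, with the same coefficient $p_u\,y_j\,p_i'\,Q_{u+i}$. It multiplies $G_j(u)$ in $\Sigma_1$ and $G_i(u)$ in $\Sigma_2$. The coefficient is zero if $Q_u=0$, because $q_i=0$ implies $p_i'=0$. Otherwise it equals $p_uQ_uh_ih_j\nu_j$. Add the terms of $(i,j)$ and $(j,i)$.
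\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{valid}(a) for sketches]
Fix $X>Y$ and take $G_j=F_j^+$. Let $i,j$ have $q_i,q_j>0$ and $\nu_j>\nu_i$. We claim that $\gamma_j\le\gamma_i$. If $i\notin J$, then $\gamma_i=\infty$. Otherwise the sketch is a \pri\ sketch, both items are in $J$, and $q_j>q_i$. The claim then follows because $\gamma_j=x(-\ln q_j)/(1-q_j)$ is decreasing in $q_j$.

Hence $G_j(u)\ge G_i(u)$, and Lemma~\ref{exchange} gives $\Sigma_1\ge\Sigma_2$. Integrating over $x$ and using \eqref{density},
\begin{equation}\label{low1}
\E\sum_{j\in S}c_jF_j^+(S-j)\ \ge\
\sum_sY_s\,\E\int_0^{\rho_s}\sum_{i\in s}p_i'\,p_{s-i}\,F_i^+(s-i)\,dx .
\end{equation}

Let $\xi_i=e^{ty_i}-1$ and $\xi_u=\prod_{i\in u}\xi_i$. For fixed $t$, the function
\[
p_sK_s(t)=e^{-tX}\prod_{i\in s}(p_i(x)+\xi_i)^+
\]
is Lipschitz in $x$. Its derivative is almost everywhere
\begin{equation}\label{deriv}
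\sum_{i\in s}p_i'\,\one\{t>-\gamma_i\}\,p_{s-i}K_{s-i}(t).
\end{equation}
Its limit at $x=0$ is $e^{-tX}\xi_s$ for $t>0$, and $0$ for $t<0$. Let $C_s=\int_0^\infty e^{-tX}\xi_s\,dt$. Integrate \eqref{deriv} over $0<x<\rho$, and then separately over $t>0$ and $t<0$:
\begin{align*}
\int_0^\rho\sum_{i\in s}p_i'p_{s-i}A(s-i)\,dx&=\big[p_sA(s)\big]_{x=\rho}-C_s,\\
\int_0^\rho\sum_{i\in s}p_i'p_{s-i}B(s-i,\gamma_i)\,dx&=\big[p_sB(s,\infty)\big]_{x=\rho}.
\end{align*}
It follows that
\[
\int_0^\rho\sum_{i\in s}p_i'p_{s-i}F_i^+(s-i)\,dx\ \ge\ \big[p_sF^+(s)\big]_{x=\rho}-\delta C_s .
\]
Indeed, this is trivial if $F(s)\le0$ at $\rho$. Otherwise both integrals above are finite, and we use $F_i^+\ge F_i$.

By \eqref{density}, the right side of \eqref{low1} is therefore at least $\E[Y_SF^+(S)]-\delta\sum_sY_sC_s$. Since $F^+\le\delta A$, and $\E A(S)$ is finite as we see next,
\begin{equation}\label{low2}
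\E f(S)\le\delta\Big[(X-Y)\,\E A(S)+\sum_sY_sC_s\Big].
\end{equation}

For $t\ge0$ we have $\prod_{i\in S}\varphi_i=\sum_{u\subset S}\xi_u/p_u(\tau)$. So by \eqref{rc}, $\E K_S(t)=e^{-tX}N(t)$, where
\[
N(t)=\sum_{|u|\le k}\xi_u\le e^{tY}.
\]
From $d\xi_i/dt=y_i(1+\xi_i)$ we get $dN/dt=YN-\sum_sY_s\xi_s$. The bracket in \eqref{low2} thus equals
\[
\int_0^\infty e^{-tX}\Big(XN-\frac{dN}{dt}\Big)dt=N(0)=1 .
\]
Lemma~\ref{majorant} now gives $\Pr\{X<L_\delta\}\le\delta$. Let $X\downarrow Y$.
\end{proof}

\subsection{Upper bound}
Here Lemma~\ref{exchange} has to be used with the opposite sign. For \pri\ sketches this requires that a violated upper bound stay violated when a light sampled item is replaced by a heavier light item. Such a replacement leaves $a$ unchanged and decreases $v$, so it is a second-order effect. The next two lemmas establish the property, and they are the only place where $\delta\le e^{-2}$ is needed.

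\begin{lemma}\label{logconcave}
Let $T$ have a positive continuous log-concave density on $(-1,\infty)$. If $\Pr\{T>0\}\le e^{-2}$, then $\E[T^2\mid T>0]\le\E[T^2\mid T<0]$.
\end{lemma}
\begin{proof}
A log-concave density has a log-concave survival function, so $\Lambda(t)=-\ln\Pr\{T>t\}$ is convex and increasing. The variable $R=\Lambda(T)$ is standard exponential. Let $m=\Lambda(0)\ge2$, and let $\lambda>0$ be the slope of $\Lambda$ at $0$. Then $\lambda T\le R-m$, and the two sides have the same sign. Consequently
\[
\lambda^2\E[T^2\mid T>0]\le\E[(R-m)^2\mid R>m]=2,\qquad
\lambda^2\E[T^2\mid T<0]\ge\E[(R-m)^2\mid R<m].
\]
The last quantity is at least $2$, because $\E(R-m)^2=1+(m-1)^2\ge2$.
\end{proof}

\begin{lemma}\label{swap}
Let $i,j\notin u$ have $q_i,q_j>0$ and $\nu_j>\nu_i$. For \pri\ assume $\delta\le e^{-2}$. Then $H(u+j)>0$ implies $H(u+i)>0$.
\end{lemma}
\begin{proof}
If $i\notin J$, then $H(u+i)=H(u)\ge H(u+j)$. Otherwise the sketch is a \pri\ sketch, $i,j\in J$, and $w_j<w_i<1/x$. Multiplying all weights by $x$ and dividing $t$ by $x$, we may assume $x=1$. An item of weight $p<1$ then contributes the factor
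\[
\psi_p(t)=1+\frac{e^{tp}-1}{p}=1+\int_0^te^{rp}\,dr,
\]
which is positive on $t\ge-1$.

For $p\in[w_j,w_i]$ let $T$ have density proportional to $K_u\psi_p$ on $(-1,\infty)$. This function is integrable since $Y\ge y(u)+w_i+w_j$. It is log-concave since each logarithmic derivative $y_l/(1-q_le^{-ty_l})$ is nonincreasing. Let $\eta(p)=\Pr\{T>0\}$. We are given $\eta(w_j)<\delta$, and we need $\eta(w_i)<\delta$.

Put $\kappa(t)=\partial_p\ln\psi_p(t)=\psi_p(t)^{-1}\int_0^tre^{rp}\,dr$. For $t>0$ the integral is at most $e^{tp}t^2/2$ and $\psi_p(t)\ge e^{tp}$. For $t<0$ both inequalities are reversed. So $\kappa(t)\le t^2/2$ for $t>0$, and $\kappa(t)\ge t^2/2$ for $t<0$. Hence
\[
\partial_p\ln\frac{\eta}{1-\eta}=\E[\kappa(T)\mid T>0]-\E[\kappa(T)\mid T<0]
\le\tfrac12\big(\E[T^2\mid T>0]-\E[T^2\mid T<0]\big).
\]
By Lemma~\ref{logconcave} this is nonpositive whenever $\eta\le e^{-2}$. So $\eta$ stays below $\delta$.
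\end{proof}

\begin{proof}[Proof of Theorem~\ref{valid}(b) for sketches]
Let $G_j(u)=H(u)$ if $H(u+j)>0$, and $G_j(u)=0$ otherwise. These numbers are nonnegative by \eqref{recup}. Lemmas~\ref{exchange} and~\ref{swap} give $\Sigma_1\le\Sigma_2$.

For $Y_s>0$ let $W_s(x)=Q_sp_sH(s)$. Since $g=x$, \eqref{deriv} and differentiation of the limit of integration give
\[
(p_sH(s))'=\sum_{i\in s}p_i'p_{s-i}H(s-i)+\delta\,p_sK_s(-x).
\]
Fix $M<\infty$. By \eqref{density}, \eqref{recup} and $\Sigma_1\le\Sigma_2$,
\begin{align*}
&\Pr\{Y>U_\delta,\ \tau\le M\}\\
&\quad=\int_0^M\sum_{s:\,H(s)>0}(-Q_s')\,p_s\Big[\sum_{j\in s}c_jH(s-j)-Y_sH(s)+\delta K_s(-x)\Big]dx\\
&\quad\le\int_0^M\sum_{s:\,H(s)>0}\Big[Y_sW_s'+\delta\,(-Q_s'-Y_sQ_s)\,p_sK_s(-x)\Big]dx .
\end{align*}
The function $W_s$ is locally Lipschitz and $W_s^+(x)\le\delta xe^{xY}$. Therefore
\[
\int_0^M\one\{H(s)>0\}W_s'\,dx=W_s^+(M)\le\delta\big[Q_sp_sB(s,M)\big]_{x=M}.
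\]
Also $-Q_s'\ge Y_sQ_s$, because $h_j\ge y_j$. So $\Pr\{Y>U_\delta,\ \tau\le M\}$ is at most $\delta$ times
\begin{equation}\label{total}
\sum_s\int_0^M(-Q_s'-Y_sQ_s)\,p_sK_s(-x)\,dx
+\sum_sY_s\int_{-M}^0\big[Q_sp_sK_s(t)\big]_{x=M}\,dt .
\end{equation}

We show that \eqref{total} is a probability. Since $X=Y$, for $-x\le t\le0$ we have
\[
p_sK_s(t)=e^{-tY_s}\prod_{i\in s}\big(1-q_ie^{-ty_i}\big).
\]
Draw new independent ranks, with survival functions
\[
\tilde q_j(x)=\begin{cases}q_j(x)\,e^{xy_j}&0\le x\le M,\\
q_j(M)\,e^{(2M-x)y_j}&M\le x\le2M,\end{cases}
\]
continued in any continuous way beyond $2M$. These functions are nonincreasing because $h_j\ge y_j$. Apply \eqref{density} to the new ranks. The two sums in \eqref{total} are the probabilities that the new $(k+1)$st smallest rank lies in $[0,M]$ and in $[M,2M]$, respectively; in the second, substitute $t=x-2M$. Thus \eqref{total} is at most $1$. Let $M\to\infty$.
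\end{proof}

\section{Computing the bounds}\label{closed}

Each $\beta_\alpha$ can be found by bisection with one-dimensional integration. The following relaxations take $O(k)$ operations. Let $z_\alpha=\Phi^{-1}(\alpha)$, and let $\Gamma_\alpha(n)$ be the $\alpha$-quantile of the gamma distribution with shape $n$ and scale $1$.

\begin{lemma}\label{forms}
Let $\gamma$ be finite, and let $b\ge1/\gamma$ satisfy $b\ge a_i$ for all $i\in s^\circ$. For every $\alpha\in(0,1)$, with $a=a(s)$ and $v=v(s)$,
\[
a+z_\alpha\sqrt v\ \le\ \beta_\alpha(s,\gamma)\ \le\ a-\frac vb+b\,\Gamma_\alpha\Big(\frac v{b^2}+1\Big)
\ \le\ a+z_\alpha\sqrt{v+b^2}+b\Big(1+\frac{z_\alpha^2}2\Big).
\]
\end{lemma}
\begin{proof}
If $i$ is not uncertain, the derivative of $\ln\varphi_i$ is the constant $a_i$. If $i$ is uncertain and $t>-\gamma_i$, it is
\begin{equation}\label{score}
\frac{y_i}{1-q_ie^{-ty_i}}=a_i-q_ia_i^2\,\frac{\zeta}{1+a_i\zeta},\qquad
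\text{where }\zeta=\frac{e^{ty_i}-1}{y_i}\ge t .
\end{equation}

\emph{First inequality.} If $v=0$, then $a=y(s)<\beta_\alpha$. Let $v>0$. The left side of \eqref{score} is a geometric series of convex functions, so it lies above its tangent $a_i-q_ia_i^2t$. Hence $K_s(t)\ge\exp((a-X)t-vt^2/2)$ for $t>0$, and the reverse holds for $t<0$. At $X=\beta_\alpha$ we get $\alpha=B/(A+B)\le\Phi((X-a)/\sqrt v)$.

\emph{Second inequality.} For $t>-1/b$ we have $\zeta/(1+a_i\zeta)\ge t/(1+a_it)\ge t/(1+bt)$. Hence
\[
K_s(t)\le e^{-t(X-a+v/b)}(1+bt)^{v/b^2}\qquad(t>0),
\]
and the reverse holds on $(-1/b,0)$. Take $X=a-v/b+b\,\Gamma_\alpha(v/b^2+1)$. This exceeds $y(s)$, since $v/b\le\sum_{i\in s}c_i$. The right side is a multiple of a gamma density in $1+bt$, and at this $X$ a fraction $\alpha$ of its mass lies in $(-1/b,0)$. So $D_\alpha(s,\gamma)\le D_\alpha(s,1/b)\le0$.

\emph{Third inequality.} We need $\Gamma_\alpha(n)\le n+z_\alpha\sqrt n+z_\alpha^2/2$. This follows from a known comparison of the gamma and normal laws (see~\cite{HaTu}), whose short proof we include. Write the gamma variable as $n\lambda$, and let $\eta=\operatorname{sign}(\lambda-1)\sqrt{2(\lambda-1-\ln\lambda)}$, which increases with $\lambda$. The density of $\eta$ is proportional to $e^{-n\eta^2/2}\,\eta/(\lambda-1)$. The last factor is decreasing, because its square is $2\int_0^1r\,dr/(1+r(\lambda-1))$. So the $\alpha$-quantile of $\eta$ is at most $z_\alpha/\sqrt n$. Comparing $e^\ell-1-\ell$ with $\ell^2/2$ at $\ell=\ln\lambda$ shows that $\ln\lambda\le\eta$. Thus $\lambda=1+\ln\lambda+\eta^2/2\le1+\eta+\eta^2/2$, and we evaluate this at $\eta=z_\alpha/\sqrt n$.
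\end{proof}

From now on $b$ is the maximum of $1/g$ and the $a_i$, $i\in S^\circ$. For \pri\ sketches $b=1/\tau$.

\begin{cor}\label{simple}
For $\delta\le1/2$ and every sample,
\[
L_\delta\ge a-z\sqrt v-\max_{i\in S^\circ}a_i,\qquad
U_\delta\le a+z\sqrt{v+b^2}+b\,(1+z^2/2),
\]
where an empty maximum is $0$.
\end{cor}
\begin{proof}
Apply Lemma~\ref{forms} to each $S-j$, using $v(S-j)\le v$, and to $S$.
\end{proof}

Theorem~\ref{main} follows from Theorem~\ref{valid} and Corollary~\ref{simple}. For Poisson sampling the same two results say that the normal lower bound, less the largest adjusted weight in the sample, is valid for every nonnegative population.

Some correction is necessary. Take a Poisson sample of $n$ unit items, each omitted with probability $q$, where $nq$ is slightly above $z^2$. If none is omitted, then $a-z\sqrt v>n$. For large $n$ this has probability close to $e^{-z^2}$, which is about $0.067$ when $\delta=0.05$.

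For \pri\ sketches the middle expression of Lemma~\ref{forms} gives the sharper upper bound
\[
w(S\cap J)+\frac1\tau\,\Gamma_{1-\delta}\Big(1+\sum_{i\in S\cap J}(1-w_i\tau)^+\Big).
\]
It adds to the seen weight Garwood's upper limit for a Poisson mean~\cite{Garwood}, with each sampled item counted by its probability of being missed.

The optimality of priority sampling now carries over to its intervals.

\begin{cor}
Let $k\ge2$ and $\delta\le e^{-2}$. Let $\Delta(J)$ be the width of the interval of Theorem~\ref{main}, and let $C=2+z+z^2/2$. Then
\[
\E\Delta(J)\le2z\sqrt{\operatorname{Var}a}+C\,w(I)/k .
\]
For every partition of $I$ into subpopulations $J_1,J_2,\ldots$,
\[
\sum_l\E\big[\big((\Delta(J_l)-C/\tau)^+\big)^2\big]\le4z^2\,\mathrm{OPT}_{k-1},
\]
where $\mathrm{OPT}_{k-1}$ is the least sum of per-item variances of an unbiased adjusted-weight summary with $k-1$ items on average.
\end{cor}
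\begin{proof}
We have $\Delta\le2z\sqrt v+C/\tau$. By rank conditioning $\E v$ is the sum of the per-item variances over $J$, and for $k\ge2$ the covariances vanish~\cite{DLT,CK}. The unbiased estimate of $w(I)$ is at least $k/\tau$, so $\E[1/\tau]\le w(I)/k$. The first claim follows from Jensen's inequality, and the second from Szegedy's theorem as stated in the introduction.
\end{proof}

\section{Tightness}\label{tight}

\subsection{Tightness on every instance}
Theorem~\ref{valid} can also be applied at error level $1-\delta$. It then shows that a bound cannot be moved inward by more than $O(1+z^2)$ items on any instance.

\begin{cor}
Let $\delta\le1/2$. In all settings of Theorem~\ref{valid},
\[
\Pr\{Y\ge a+z\sqrt v-(1+z)\,b\}\ge\delta .
\]
For Poisson samples and \ws\ sketches, also $\Pr\{Y\le a-z\sqrt v+(1+z^2/2)\,b\}\ge\delta$.
\end{cor}
\begin{proof}
Theorem~\ref{valid} gives $\Pr\{Y\ge L_{1-\delta}\}\ge\delta$ and, in the two stated settings, $\Pr\{Y\le U_{1-\delta}\}\ge\delta$. Apply Lemma~\ref{forms}, using $\sqrt{v(S-j)}\ge\sqrt v-b$.
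\end{proof}

\subsection{Comparison with arbitrary bounds}
A \emph{valid rule} is a function of the \pri\ sketch that is a $(1-\delta)$-confidence bound on every instance $(I,w,J,k)$. It may be randomized. It may use $\tau$ and the identities, weights, attributes and ranks of the sampled items.

Call a sequence of instances \emph{regular} if
\[
\sigma^2:=\sum_{j\in J}w_j(1-w_j)^+\to\infty,\qquad
\sum_{i\in I}\min\{1,w_i\}=k+O(\sigma),\qquad
\sum_{j\in J,\ w_j<2}w_j=O(\sigma^2).
\]
The second condition only scales the weights so that $\tau$ is close to $1$. The third ensures that the variance is stable under small changes of the threshold.

\begin{thm}\label{optimal}
Fix $\delta\le e^{-2}$, $\theta>0$ and a regular sequence.
\begin{enumerate}
\item[(a)] For the bounds $L,U$ of Theorem~\ref{main}, both $\Pr\{L>Y-\theta\sigma\}$ and $\Pr\{U<Y+\theta\sigma\}$ tend to $\Phi(\theta-z)$.
\item[(b)] Every valid lower rule $L'$ has $\limsup\Pr\{L'>Y-\theta\sigma\}\le\Phi(\theta-z)$.
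\item[(c)] For every valid upper rule $U'$ there is a regular sequence, obtained by deleting items of $J$ of total weight $O(\sigma)$, along which $\limsup\Pr\{U'<Y+\theta\sigma\}\le\Phi(\theta-z)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\varepsilon=\sigma^{-1/2}$ and $x_\pm=1\pm\varepsilon$. Let $\mu(x)=\sum_{i\in I}p_i(x)$ and $V_I=\sum_{i\in I}w_i(1-w_i)^+\ge\sigma^2$. Item by item,
\[
m_\pm:=|\mu(x_\pm)-\mu(1)|\ge\varepsilon V_I\ge\sigma^{3/2}.
\]
The number of ranks below $x_\pm$ has variance at most $V_I+m_\pm\le2m_\pm/\varepsilon$. Since $\mu(1)=k+O(\sigma)$, Chebyshev's inequality gives $\Pr\{\tau\notin(x_-,x_+)\}=O(1/\sigma)$.

The process $\hat a(x)=\sum_{j\in J}\one\{r_j<x\}w_j/p_j(x)$ is a martingale as $x$ decreases. Its variance is $\sum_{j\in J}w_j(1/x-w_j)^+$, which by regularity is $\sigma^2(1+O(\varepsilon))$ on $[x_-,x_+]$. Doob's inequality gives $a=\hat a(\tau)=\hat a(x_+)+o_P(\sigma)$.

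From here on $p_j$ and $q_j$ are evaluated at $x_+$. Put $\chi_j=\one\{r_j<x_+\}$, $V=\sum_{j\in J}p_jq_j\sim\sigma^2$ and $Z=V^{-1/2}\sum_{j\in J}(\chi_j-p_j)$. Then $\hat a(x_+)-Y=Z\sqrt V/x_+$, and $Z$ is asymptotically standard normal.

When $\tau\in(x_-,x_+)$, the quantity $\tau^2v$ lies between
\[
\sum_{j\in J}\one\{r_j<x_-\}(1-w_jx_+)^+\quad\text{and}\quad
\sum_{j\in J}\one\{r_j<x_+\}(1-w_jx_-)^+ .
\]
Each is a sum of independent $[0,1]$ variables and has mean $\sigma^2(1+O(\varepsilon))$. So $v/\sigma^2\to1$ in probability, and (a) follows.

(b) Fix $\theta'>\theta$. Form a random instance by deleting each $j\in J$ independently with probability $\theta'q_j/\sqrt V$. Only items of weight below $1$ are deleted. The deleted weight has mean $\theta'\sqrt V/x_+$ and variance at most its mean. So the remaining weight of $J$ is $\tilde Y=Y-\theta'\sigma+o_P(\sigma)$.

Suppose we observe all items of rank below $x_+$, with their ranks. This determines the sketch with probability tending to $1$, under both the original and the random instance, by the first step of (a). The likelihood ratio of this observation, random instance against original, is
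\[
\prod_{j\in J}\Big(1-\frac{\theta'(\chi_j-p_j)}{\sqrt V}\Big)
=\exp\big(-\theta'Z-\theta'^2/2+o_P(1)\big)
\]
under the original instance. By the Neyman--Pearson lemma, an event of probability at most $\delta+o(1)$ under either law has probability at most $\Phi(\theta'-z)+o(1)$ under the other.

Under the random instance, validity gives $\Pr\{L'>Y-\theta\sigma\}\le\Pr\{L'>\tilde Y\}+o(1)\le\delta+o(1)$. Transfer this event to the original instance and let $\theta'\downarrow\theta$.

(c) The event $\{U'<Y\}$ has probability at most $\delta$ under the original instance. Hence, under the random instance,
\[
\Pr\{U'<\tilde Y+\theta\sigma\}\le\Pr\{U'<Y\}+o(1)\le\Phi(\theta'-z)+o(1).
\]
By averaging, the same estimate holds for some fixed deletion of weight at most $2\theta'\sigma$. Such a deletion decreases $\sigma^2$ by $O(\sigma)$ and preserves regularity. Let $\theta'\downarrow\theta$ slowly along the sequence.
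\end{proof}

\section{Conclusion}

Priority sketches support guaranteed confidence intervals whose width is that of the normal approximation plus a bounded number of items. In particular, the unknown way in which the unseen weight is divided among items has no first-order cost. The wider \pri\ intervals observed by Cohen and Kaplan came from the bounding technique, and the nearly optimal variance of priority sampling can be used in full.

Three questions remain. We do not know whether $U_\delta$ is valid for \pri\ sketches when $\delta>e^{-2}$. For sketches we have treated subpopulation weights, and the sign conditions used with Lemma~\ref{exchange} need not hold for other attributes. Finally, our bounds and Theorem~\ref{optimal} concern sketches that do not include $w(I)$. When it is included, narrower intervals should be possible for large subpopulations.

\begin{thebibliography}{99}\small
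\bibitem{AM} M.~Austern and L.~Mackey. Efficient concentration with Gaussian approximation. Preprint, 2022.
\bibitem{Chen} L.~H.~Y. Chen. Poisson approximation for dependent trials. \emph{Ann. Probab.} 3, 1975.
\bibitem{CK} E.~Cohen and H.~Kaplan. Sketch-based estimation of subpopulation-weight. arXiv:0802.3448, 2008.
\bibitem{DLT} N.~Duffield, C.~Lund and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{J. ACM} 54(6), 2007.
\bibitem{FF} M.~P. Fay and E.~J. Feuer. Confidence intervals for directly standardized rates: a method based on the gamma distribution. \emph{Stat. Med.} 16, 1997.
\bibitem{Gaffke} N.~Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14, 2005.
\bibitem{Garwood} F.~Garwood. Fiducial limits for the Poisson distribution. \emph{Biometrika} 28, 1936.
\bibitem{HaTu} P.~Harremo\"es and G.~Tusn\'ady. Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics. In \emph{ISIT}, 2012.
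\bibitem{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 1952.
\bibitem{MR} D.~Martinez-Taboada and A.~Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.
\bibitem{Ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
\bibitem{Ohlsson} E.~Ohlsson. Sequential Poisson sampling. \emph{J. Official Statistics} 14, 1998.
\bibitem{Szegedy} M.~Szegedy. The DLT priority sampling is essentially optimal. In \emph{STOC}, 2006.
\bibitem{T06} M.~Thorup. Confidence intervals for priority sampling. In \emph{SIGMETRICS}, 2006.
\bibitem{T13} M.~Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. In \emph{STOC}, 2013.
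\bibitem{VT} N.~Vlassis and P.~S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
\bibitem{WR} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem{Spacings} Nonasymptotic confidence intervals for finite population means using spacings. arXiv:2612.27913, 2026.
\bibitem{FFfail} The Fay--Feuer gamma interval for weighted sums of Poisson counts is not always conservative. arXiv:2612.07978, 2026.
\end{thebibliography}

\end{document}
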